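# Relational concept analysis beyond finite contexts: uncountably many rounds and independence from ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** When relations between objects are circular, relational concept analysis (RCA) may have several acceptable solutions. Euzenat showed that, on finite data, an expansion algorithm returns the least one, a contraction algorithm returns the greatest, and comparing the two decides uniqueness. We determine how far these results extend. On countable data, both algorithms, continued through limit stages, stop after at most $\omega_1$ rounds, and uniqueness is a $\Pi^1_3$ property. Both bounds are attained with one context, no attribute, existential scaling and two relations recognised by finite automata. For one such context, the solution is unique if and only if every real is constructible. Hence ZFC, if consistent, does not decide whether the two algorithms agree on it. With one relation instead of two, uniqueness merely means that there is no infinite path. The lower bounds come from a single construction, which turns the supported models of a logic program into acceptable solutions. For finite contexts with two relations, no attribute and existential scaling, it also shows that uniqueness is EXPTIME-complete and that the existence of a third solution is NEXPTIME-complete.

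**Keywords:** formal concept analysis – relational concept analysis – fixed point – closure ordinal – automatic structure – independence

## 1 Introduction

Formal concept analysis (FCA) organises objects into a lattice of concepts according to the attributes that they share [Ganter and Wille 1999]. Relational concept analysis (RCA) also uses the relations between objects [Rouane-Hacene et al. 2013]. Each concept $C$ gives rise to new attributes, such as "being related to some member of $C$". These produce new concepts, and the process is repeated.

Circular relations allow concepts to justify one another, so several families of lattices may describe the same data. Euzenat [2023, 2025] defined which of them are *acceptable*. He proved that classical RCA, which keeps adding attributes, returns the least acceptable solution. A dual algorithm, which starts with all attributes and keeps removing unsupported ones, returns the greatest. The solution is unique exactly when the two results coincide.

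These results are stated for finite data. In his conclusion, Euzenat suggests that infinite structures should be harmless as long as the operations terminate. He also asks for ways to find the other solutions, and in particular one with the concepts that a user wants.

This paper establishes the limits of both extensions. All lower bounds hold in RCA$^0$, the fragment with one context and no attribute, using existential scaling and two relations. A context is called *automatic* when finite automata recognise its objects and relations.

- On countable data, both algorithms terminate after at most $\omega_1$ rounds, where $\omega_1$ is the first uncountable ordinal (Proposition 5). On some automatic context with a unique solution, both need $\omega_1$ rounds (Proposition 15).
- Uniqueness of the solution of an automatic context is $\Pi^1_3$-complete (Proposition 16).
- For one automatic context, uniqueness is equivalent to the constructibility of all reals. It is thus independent of ZFC, provided that ZFC is consistent (Proposition 17).
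- For finite contexts, uniqueness is EXPTIME-complete. The existence of a third solution is NEXPTIME-complete, and so is the existence of a solution with one given concept and without another (Proposition 18).

With existential scaling in RCA$^0$, two relations are necessary for the first three results and for the hardness of finite uniqueness (Property 2).

The obstacle to programming with RCA is that FCA generates *all* intersections of attributes. Unintended concepts appear, and they may support themselves and create unintended solutions. Our construction places these concepts in every solution from the start. The remaining freedom is then exactly that of a chosen logic program (Proposition 14).

Section 2 recalls the definitions and related work. Section 3 gives examples and two well-behaved cases. Section 4 proves the upper bounds. Section 5 presents the construction, first with attributes and then in RCA$^0$. Section 6 derives the lower bounds.

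## 2 Preliminaries and related work

### 2.1 Acceptable solutions as fixed points

A *relational context* consists of finitely many formal contexts, with disjoint object sets $G_1,\dots,G_n$, and a finite set $R$ of binary relations between these sets. It is *countable* if its sets of objects and of initial attributes are at most countable. We write $r(g)$ for the set of $r$-successors of $g$.

Concepts are named by their extents. The space $\mathcal N$ of names is the disjoint union of the sets $2^{G_i}$, each with the product topology. When computing lattices, we identify an attribute with its extent.

A scaling operation $\varsigma$ turns a relation $r\subseteq G_i\times G_j$ and a name $C\subseteq G_j$ into a relational attribute $\varsigma r.C\subseteq G_i$. Existential scaling is defined by
$$\exists r.C=\{g \mid r(g)\cap C\neq\varnothing\}.$$
Section 4 also allows the universal, contains and cardinality scalings of [Euzenat 2023]. It only requires that there be countably many operations and that "$g\in\varsigma r.C$" be uniformly arithmetical in $g$, $r$ and $C$. The other sections use existential scaling alone.

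For a family $\mathcal G$ of sets of objects, $\langle\mathcal G\rangle$ is the set of all intersections of members of $\mathcal G$, the empty intersection being the whole object set. It is the *closure system* with *generators* $\mathcal G$. The extents of a formal context form the closure system generated by its attributes.

For $F\subseteq\mathcal N$, let $O(F)$ be the family of contexts and lattices obtained by adding all relational attributes built on names in $F$. Let $\Phi(F)$ be the set of extents of these lattices. With one context, initial attributes $M$ and existential scaling,
$$\Phi(F)=\big\langle M\cup\{\exists r.C\mid r\in R,\ C\in F\}\big\rangle .$$

A family of contexts and lattices is *acceptable* if its relational attributes are exactly those built on its own concepts. The two inclusions are called saturation and self-support. Euzenat's function $EF^*$ adds the missing attributes, and his function $PQ^*$ removes the unsupported ones. These definitions do not depend on finiteness.

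**Property 1.** *We have $EF^*(O(F))=O(F\cup\Phi(F))$ and $PQ^*(O(F))=O(F\cap\Phi(F))$. The map $F\mapsto O(F)$ is an order isomorphism from the fixed points of $\Phi$ onto the acceptable solutions.*

*Proof.* The equations restate the definitions. Let $\eta(O)$ be the set of extents of $O$, so that $\eta(O(F))=\Phi(F)$. A family $O$ is acceptable if and only if $O=O(\eta(O))$. Hence the monotone maps $\eta$ and $O(\cdot)$ are mutually inverse between acceptable families and fixed points of $\Phi$. ∎

We therefore call the fixed points of $\Phi$ *solutions*. The two algorithms are the following iterations, in which $\lambda$ is a limit ordinal:
$$
\begin{aligned}
&\text{expansion:} & F_0&=\varnothing, & F_{\alpha+1}&=\Phi(F_\alpha), & F_\lambda&=\textstyle\bigcup_{\alpha<\lambda}F_\alpha,\\
&\text{contraction:} & F^0&=\mathcal N, & F^{\alpha+1}&=\Phi(F^\alpha), & F^\lambda&=\textstyle\bigcap_{\alpha<\lambda}F^\alpha .
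\end{aligned}
$$
The *number of rounds* of an iteration is the first ordinal at which it is stationary.

Since $\Phi$ is monotone, the solutions form a complete lattice [Tarski 1955]. Expansion increases to the least solution $\mathrm{lfp}(\Phi)$. Contraction decreases to the greatest solution $\mathrm{gfp}(\Phi)$, which includes every $F$ such that $F\subseteq\Phi(F)$.

### 2.2 Definability and automata

A *real* is an element of $2^{\mathbb N}$. A *tree* is a possibly empty prefix-closed subset of $\mathbb N^*$. It is *well-founded* if it has no infinite branch. We use the following classical results [Kechris 1995; Moschovakis 2009].

- **(D1)** A non-empty Borel subset of a Polish space is a continuous image of $\mathbb N^{\mathbb N}$.
- **(D2)** For each analytic set $X$ of reals, there is $Q\subseteq\mathbb N\times\{0,1\}^*$ with the following property: $\gamma\in X$ if and only if there is a real $w$ such that, for every $n$, some prefix $\sigma$ of the interleaving of $\gamma$ and $w$ satisfies $Q(n,\sigma)$. A decidable $Q$ can be computed from a $\Sigma^1_1$ definition of $X$.
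- **(D3)** Each $\Sigma^1_2$ relation between an integer $e$ and a real $x$ can be written "there is a real $y$ such that $U(e,x,y)$ is well-founded". Here $U(e,x,y)$ is a tree uniformly computable from $e$, $x$ and $y$.
- **(D4)** The set of constructible reals is $\Sigma^1_2$ (Gödel; see [Jech 2003, Chapter 25]).

A structure is *automatic* if its domain is a regular language and its relations are recognised by finite automata reading their arguments synchronously. An automatic structure remains so when expanded by the length-lexicographic order. Structures first-order interpretable in it are effectively automatic [Khoussainov and Nerode 1995; Blumensath and Grädel 2000]. An RCA$^0$ context is *automatic* if $\langle G,(r)_{r\in R}\rangle$ is.

### 2.3 Related work

We know of no earlier result on the convergence or uniqueness of RCA on infinite data. Dolques et al. [2026] study divergence on finite data when lattices are replaced by AOC-posets, which is a different process.

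On finite data with existential scaling, the extents of the least solution are the sets definable in the description logic $\mathcal{EL}$. Separating examples by an $\mathcal{EL}$ concept is EXPTIME-complete [Funk et al. 2019], and exponential role depth may be needed [Guimarães et al. 2023]. These results bear on the least solution only. Müller [2023] shows that the existence of a third fixed point is NP-hard for general monotone maps on binary relations. The program in Proposition 18(2) is a succinct variant of that kind of reduction.

Supported models come from logic programming [Apt et al. 1988], where reaching the greatest fixed point may require every recursive ordinal [Blair 1982]. Monotone inductions over the reals were studied by Cenzer [1976] and by Cenzer and Mauldin [1980]. The bounds of Section 4 belong to their theory, and we prove them to keep the paper self-contained. Our contribution is that the very restricted operator of RCA$^0$ attains these bounds, with exact control over all its fixed points.

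Finkel [2011] obtained independence results, also through constructibility, for counter automata on infinite words. The use of Turing machine configurations to make a structure automatic is standard [Khoussainov et al. 2007].

## 3 Examples

**Example 1 (A chain).** Let $G=\mathbb N$, with no attribute and with $r(n+1)=\{n\}$, $r(0)=\varnothing$. Expansion produces the final segments of $\mathbb N$ one at a time. Their intersection $\varnothing$ appears at stage $\omega+1$. After $k$ rounds, contraction retains the final segments and all subsets of $\{k,k+1,\dots\}$. It reaches the same solution at stage $\omega$.

**Example 2 (A line).** Let $G=\mathbb Z$, with no attribute and with $r(n+1)=\{n\}$. The solutions are the closure systems invariant under translation. The least is $\{\mathbb Z\}$ and the greatest is $2^{\mathbb Z}$. So a countable context may have uncountably many concepts.

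Both examples have a single relation and finite out-degrees. Either restriction limits what can happen.

**Property 2 (One relation).** *In a countable RCA$^0$ context with existential scaling and one relation $r$, expansion takes countably many rounds. The solution is unique if and only if $r$ has no infinite path.*

*Proof.* Let $W_0=G$, $W_{\alpha+1}=\exists r.W_\alpha$, and take intersections at limits. This decreasing chain stabilises at a countable stage, on the set $W$ of objects that start an infinite path. The sets $W_\alpha$ form a solution, and $W_\alpha\in F_{\alpha+1}$ by induction. So they form the least solution, which is reached at a countable stage.

Since $\exists r.\varnothing=\varnothing$, the empty set belongs to the greatest solution. If $W\ne\varnothing$, it does not belong to the least one.

Assume that $W=\varnothing$, and let $\mathrm{cl}$ be the closure operator of a solution. Then $g\notin\mathrm{cl}(A)$ if and only if there is $B\subseteq G$ with $A\subseteq\exists r.B$ and $r(g)\cap\mathrm{cl}(B)=\varnothing$. By well-founded induction on $g$, this determines $\mathrm{cl}$. ∎

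**Property 3 (Finite out-degrees).** *Consider one countable context with finitely many attributes and existential scaling, in which every $r(g)$ is finite. Expansion takes at most $\omega+1$ rounds and contraction at most $\omega$ rounds.*

*Proof.* Each map $C\mapsto\exists r.C$ is continuous. We have $F_{\omega+1}=\langle F_\omega\rangle$. A member $C$ of this family is the decreasing intersection of its closures $C_n$ in $F_n$, for $n\geq1$. Hence $\exists r.C=\bigcap_n\exists r.C_n\in F_{\omega+1}$, and $F_{\omega+1}$ is a solution.

If $\mathcal G$ is compact, then so is $\langle\mathcal G\rangle$. Indeed, if $C\notin\langle\mathcal G\rangle$, some $g\notin C$ lies in every generator including $C$. By compactness, it lies in every generator including some finite $C'\subseteq C$. The sets that include $C'$ and omit $g$ form a neighbourhood of $C$ outside $\langle\mathcal G\rangle$.

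Thus each $F^n$ is compact. Let $C\in F^\omega$ and $g\notin C$, and suppose that no initial attribute includes $C$ and omits $g$. The sets
$$\{(r,B)\in R\times F^n\mid C\subseteq\exists r.B,\ g\notin\exists r.B\}$$
are non-empty, compact and decreasing, so they have a common element. Therefore $C\in\Phi(F^\omega)$. ∎

## 4 The fixed-point semantics of countable contexts

In this section the relational context is countable. It may have several formal contexts and use any of the scaling operations of Section 2.1.

**Property 4 (Countable support).** *If $C\in\Phi(F)$, then $C\in\Phi(F')$ for some countable $F'\subseteq F$. The condition $C\in\Phi(\{B_n\mid n\in\mathbb N\})$ is arithmetical in $C$, $(B_n)_n$ and the relational context.*

*Proof.* We have $C\in\Phi(F)$ if and only if each object $g\notin C$ of the same context is omitted by an attribute including $C$, either initial or built on a name in $F$. One name is enough for each $g$. ∎

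**Proposition 5 (Termination).** *On a countable relational context, expansion and contraction take at most $\omega_1$ rounds. Every member of $\mathrm{gfp}(\Phi)$ belongs to a countable family $F$ such that $F\subseteq\Phi(F)$.*

*Proof.* A countable subset of $F_{\omega_1}$ is included in some $F_\alpha$ with $\alpha<\omega_1$. By Property 4, $\Phi(F_{\omega_1})\subseteq F_{\omega_1}$.

For contraction, let $C\in F^{\omega_1}$. It suffices to find a countable $F\subseteq\Phi(F)$ containing $C$. By Property 4 and (D1), the tuples $(B,(B_n)_n)$ with $B\in\Phi(\{B_n\mid n\in\mathbb N\})$ are the values of a continuous map $w\mapsto(h(w),(p_n(w))_n)$ on $\mathbb N^{\mathbb N}$.

List $\mathbb N^*$ as $u_0,u_1,\dots$, with each word after its proper prefixes. Call a tuple $(w_i)_{i<k}$ *$\alpha$-coherent* if:

- $h(w_0)=C$, when $k>0$;
- $h(w_i)=p_n(w_j)$ whenever $i,j<k$ and $u_i=u_jn$;
- all the $p_n(w_i)$ belong to $F^\alpha$.

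For $\alpha<\omega_1$, an $(\alpha+1)$-coherent $k$-tuple extends to an $\alpha$-coherent $(k+1)$-tuple. This is because the value required for $h(w_k)$ lies in $F^{\alpha+1}=\Phi(F^\alpha)$, so Property 4 provides $w_k$.

Call a $k$-tuple of words of length $k$ *good* if, for every $\alpha<\omega_1$, it is the truncation of an $\alpha$-coherent tuple. The empty tuple is good. Given a good $k$-tuple, choose for each $\alpha<\omega_1$ an $\alpha$-coherent $(k+1)$-tuple extending it. There are countably many possible truncations to length $k+1$, so one occurs for uncountably many $\alpha$. It is good, because the $F^\alpha$ decrease.

We obtain good tuples that extend one another and converge to a sequence $(w_i)_{i\in\mathbb N}$. By continuity, the first two conditions hold in the limit. So $F=\{h(w_i)\mid i\in\mathbb N\}$ contains $C$ and every $p_n(w_i)$, whence $F\subseteq\Phi(F)$. ∎

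**Proposition 6 (Definability).** *Relative to a countable relational context, the greatest solution is $\Sigma^1_1$, the least solution is $\Sigma^1_2$, and uniqueness is $\Pi^1_3$.*

*Proof.* By Proposition 5, $C\in\mathrm{gfp}(\Phi)$ if and only if there is a sequence $(B_n)_n$ with $B_0=C$ and $B_n\in\Phi(\{B_m\mid m\in\mathbb N\})$ for all $n$. This is $\Sigma^1_1$.

Next, $C\in\mathrm{lfp}(\Phi)$ if and only if there are a sequence $(B_n)_n$ with $B_0=C$ and a well-founded relation $\prec$ on $\mathbb N$ such that $B_n\in\Phi(\{B_m\mid m\prec n\})$ for all $n$. Sufficiency follows by induction along $\prec$. For necessity, close $\{C\}$ under countable supports taken from earlier stages of the expansion, and compare names by their first stage. This condition is $\Sigma^1_2$.

Uniqueness states that every name in the greatest solution is in the least one, which is $\Pi^1_3$. ∎

## 5 Realising logic programs in RCA$^0$

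### 5.1 Programs and their realisations

**Definition 1 (Program).** A *program* has *atoms* $x\in2^I$ and a set of *rules* $x\leftarrow(y_j)_{j\in J}$ between atoms. It is of one of two kinds:

- *finite*: $I$ is finite and non-empty, $J=\{0,1,2\}$, and the rules are given by a Boolean circuit, possibly with additional existentially quantified inputs;
- *analytic*: $I=J=\mathbb N$ and the set of rules is analytic. The program is *effective* if this set is $\Sigma^1_1$.

The all-zero atom is called $\mathsf{true}$. For a set $S$ of atoms, let
$$T(S)=\{\mathsf{true}\}\cup\{x\mid\text{some rule }x\leftarrow(y_j)_{j\in J}\text{ has all }y_j\in S\}.$$
A *supported model* is a fixed point of $T$.

Rules with fewer premises are padded with $\mathsf{true}$. We write $S_\alpha$ and $S^\alpha$ for the increasing and decreasing iterations of $T$, defined like those of $\Phi$.

We first describe rules by propositional clauses. The *variables* are the pairs $(j,i)\in\mathbb B\times I$. Here $\mathbb B=\mathbb Z$ for analytic programs, and $\mathbb B=\mathbb Z/n\mathbb Z$ for some $n\geq4$ for finite ones. The variables with first coordinate $j$ form *block $j$*. A valuation $\beta$ gives each block an atom $\beta_j$.

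A *literal* $\ell=(j,i,b)$ states that variable $(j,i)$ has value $b$. Its opposite is $\bar\ell$. A *clause* is a possibly infinite set of literals, read as a disjunction. A countable family $\theta=(\theta_c)_{c\in\Gamma}$ of clauses *presents* a program if its rules are exactly
$$\beta_{-1}\leftarrow(\beta_j)_{j\in J}\qquad\text{for }\beta\models\theta .$$
We always assume that $\theta$ contains, for each variable, the tautological clause made of its two literals.

**Property 7.** *Every program has a presentation. For a finite program, it is computable in polynomial time. For an effective program, one can compute a presentation in which the literals, the clause indices, the relation $\ell\in\theta_c$, the blocks and their order are automatic.*

*Proof.* For a finite program, put the additional inputs and one variable per gate in blocks $3,\dots,n-2$. Use the usual clauses defining the gates, and a unit clause for the output.

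For an analytic program, apply (D2) to the set of rules, storing $w$ in block $-2$. List the variables of the blocks $j\geq-2$ as $v_0,v_1,\dots$, in the order in which (D2) reads them. For each binary word $\sigma$, take a variable $u_\sigma$ in block $-3$. Use the clauses "$u_\sigma$ implies $v_k=\sigma_k$" for $k<|\sigma|$, and the clause $\bigvee\{u_\sigma\mid Q(n,\sigma)\}$ for each $n$. These present the program.

In the effective case, the relation $\ell\in\theta_c$ is then decidable. Index these clauses by binary words, and code the literals of the blocks $j\geq-3$ by words, in binary notation. Take a deterministic one-tape Turing machine that halts on each pair $(c,\ell)$, written on two tracks. It ends in the configuration $\mathsf{accept}\,\ell$ if $\ell\in\theta_c$, and in a rejecting state otherwise.

Name the blocks $-4,-5,\dots$ by the words over the alphabet of configurations, in length-lexicographic order. Let $u_\kappa$ be the first variable of the block named $\kappa$. Replace the clauses by:

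- for each $c$, the disjunction of the $u_\kappa$ with $\kappa$ initial for some pair $(c,\ell)$;
- $\neg u_\kappa\vee u_{\kappa'}$, for each computation step $\kappa\to\kappa'$;
- $\neg u_\kappa$, for each rejecting $\kappa$;
- $\neg u_\kappa\vee\ell$, for $\kappa=\mathsf{accept}\,\ell$.

A model of the new clauses satisfies each old clause, as is seen by following a computation. Conversely, a model of the old clauses yields a model of the new ones: make $u_\kappa$ true exactly when the computation from $\kappa$ ends in $\mathsf{accept}\,\ell$ with $\ell$ true. Initial configurations, computation steps and halting configurations are automatic, so the new presentation is automatic, tautological clauses included. ∎

**Definition 2 (Realisation).** A relational context with one formal context *realises* a program if there are closure systems $\mathcal C(S)$, one for each set $S$ of atoms, and sets of objects $E_x$, one for each atom $x$, such that:

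- **(R1)** $\mathcal C$ is monotone, and $E_x\in\mathcal C(S)$ if and only if $x\in S$;
- **(R2)** $\mathcal C(S\cap T(S))\subseteq\Phi(\mathcal C(S))\subseteq\mathcal C(S\cup T(S))$;
- **(R3)** every solution is $\mathcal C(S)$ for some supported model $S$.

**Property 8.** *In a realisation, $\mathcal C$ is an order isomorphism from the supported models onto the solutions. Expansion and contraction take at least as many rounds as the corresponding iterations of $T$.*

*Proof.* By (R1), $\mathcal C$ is an order embedding. It maps supported models to solutions by (R2), and reaches all solutions by (R3).

By transfinite induction, (R1) and (R2) give $F_\alpha\subseteq\mathcal C(S_\alpha)$ and $\mathcal C(S^\alpha)\subseteq F^\alpha$. If $F_\alpha$ is the least solution $\mathcal C(\mathrm{lfp}(T))$, then $\mathrm{lfp}(T)\subseteq S_\alpha$. If $F^\alpha$ is the greatest solution $\mathcal C(\mathrm{gfp}(T))$, then $S^\alpha\subseteq\mathrm{gfp}(T)$. ∎

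### 5.2 A realisation with attributes

Fix a program with presentation $\theta$. The objects will be the literals and some *flags*. Omitting a flag from a concept will certify a property of the literals in that concept.

**Definition 3 (Context of a program).** The set of flags is $Z=\Gamma\cup\{z_j\mid j\in J\}$. The set $G$ consists of the flags and the literals. For $j\in J$ and an atom $x$, let
$$E_{j,x}=G\setminus\big(\{z_j\}\cup\{(j,i,1-x_i)\mid i\in I\}\big).$$
The initial attributes are:

- **(A1)** $G\setminus\{\ell\}$, for each literal $\ell$;
- **(A2)** $G\setminus\{z,\ell,\bar\ell\}$, for each flag $z$ and literal $\ell$;
- **(A3)** $G\setminus\{c,\bar\ell\}$, for $c\in\Gamma$ and $\ell\in\theta_c$;
- **(A4)** $E_{0,\mathsf{true}}$.

There are two relations, $r$ and $s$, with the following successors.

| object | $r$-successors | $s$-successors |
|---|---|---|
| $(0,i,b)$ | $(-1,i,b)$ | $(-1,i,b)$ |
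| $(j,i,b)$, $j\neq0$ | $(j-1,i,0)$ and $(j-1,i,1)$ | $(j-1,i,b)$ |
| $z_0$ | all flags | all objects |
| $z_j$, $j\geq1$ | all objects | $z_{j-1}$ |
| $c\in\Gamma$ | all objects | all objects |

Call a set of objects *total* if it contains at least one literal of each variable. For a sequence $\vec S=(S(j))_{j\in J}$ of sets of atoms, let $\mathcal C(\vec S)$ be the closure system generated by (A1)–(A3) and the sets $E_{j,x}$ with $x\in S(j)$.

**Property 9.** *Every non-total set belongs to $\mathcal C(\vec S)$. A total set $C$ belongs to it if and only if:*

1. *for each $c\in\Gamma\setminus C$, some $\ell\in\theta_c$ has $\bar\ell\notin C$;*
2. *for each $z_j\notin C$, some $x\in S(j)$ has $C\subseteq E_{j,x}$.*

*In particular, $E_{j,x}\in\mathcal C(\vec S)$ if and only if $x\in S(j)$.*

*Proof.* A set belongs to $\mathcal C(\vec S)$ if and only if each object outside it is omitted by a generator including it. For a literal, (A1) provides one. For a flag and a non-total set, (A2) provides one.

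A total set is included in no attribute (A2). The only remaining generators that omit $c$ are those of (A3), and the only ones that omit $z_j$ are the $E_{j,x}$. This gives conditions 1 and 2. The last claim holds because $E_{j,x}\subseteq E_{j,x'}$ implies $x=x'$. ∎

We identify a valuation with the set of its true literals. The following observations are used twice.

- **(O1)** If $B$ is not total, neither is $\exists r.B$ or $\exists s.B$. Indeed, if $B$ has no literal of $(j,i)$, these sets have none of $(j+1,i)$.
- **(O2)** If $B$ is total, $\exists s.B$ contains all flags except the $z_j$ with $j\geq1$ and $z_{j-1}\notin B$. Moreover, $\exists s.E_{j-1,x}=E_{j,x}$ for $j\in J\setminus\{0\}$.
- **(O3)** If $B$ is total, $\exists r.B$ contains all flags except possibly $z_0$. It omits $z_0$ exactly when $B$ has no flag. For a valuation $\beta$, we have $\exists r.\beta=E_{0,\beta_{-1}}$.
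- **(O4)** The total sets without flags that satisfy condition 1 are exactly the models of $\theta$. Indeed, on the tautological clauses, condition 1 says that the set has only one literal of each variable. On the other clauses, it then says that they are satisfied.

**Property 10 (One round).** *We have $\Phi(\mathcal C(\vec S))=\mathcal C(\vec S')$, where $S'(j)=S(j-1)$ for $j\geq1$. The set $S'(0)$ consists of $\mathsf{true}$ and the heads of the rules $x\leftarrow(y_j)_j$ such that $y_j\in S(j)$ for all $j$.*

*Proof.* By (O4) and condition 2, the total members of $\mathcal C(\vec S)$ without flags are the models $\beta$ of $\theta$ with $\beta_j\in S(j)$ for all $j\in J$. By (O3), their images under $\exists r$, together with (A4), are exactly the $E_{0,x}$ with $x\in S'(0)$. By (O2), each $E_{j,x}$ with $j\geq1$ and $x\in S'(j)$ is the image under $\exists s$ of a member of $\mathcal C(\vec S)$. So $\mathcal C(\vec S')\subseteq\Phi(\mathcal C(\vec S))$.

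Conversely, the initial attributes belong to $\mathcal C(\vec S')$. Let $B\in\mathcal C(\vec S)$. If $B$ is not total, both its images belong to $\mathcal C(\vec S')$ by (O1).

Assume that $B$ is total. Then $\exists r.B$ either contains all flags or is one of the $E_{0,x}$ above. The set $\exists s.B$ can omit only flags $z_j$ with $j\geq1$ and $z_{j-1}\notin B$. For such a $j$, we have $B\subseteq E_{j-1,x}$ for some $x\in S(j-1)$, and so $\exists s.B\subseteq E_{j,x}$. By Property 9, both images belong to $\mathcal C(\vec S')$. ∎

**Property 11.** *The context of Definition 3 realises the program, with $\mathcal C(S)=\mathcal C(S,S,\dots)$ and $E_x=E_{0,x}$.*

*Proof.* Property 9 gives (R1). Property 10 gives $\Phi(\mathcal C(S))=\mathcal C(T(S),S,S,\dots)$, hence (R2).

For (R3), let $F$ be a solution and put $S(j)=\{x\mid E_{j,x}\in F\}$. Then $\mathcal C(\vec S)\subseteq F$. We show that every total $C\in F$ satisfies conditions 1 and 2.

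A flag outside $C$ is omitted by a generator of $\Phi(F)$ that includes $C$. This generator is total. By (O1), it is either an initial attribute other than (A2), or the image of a total $B\in F$.

If the flag is $c\in\Gamma$, the generator is of the form (A3), by (O2) and (O3). So condition 1 holds for all total members of $F$.

We prove condition 2 by induction on $j$.

- If the flag is $z_0$, the generator is (A4), or it is $\exists r.B$ with $B$ total and without flags. In the second case $B$ is a valuation, by (O4). In both cases the generator is some $E_{0,x}$, and it belongs to $F$.
- If the flag is $z_j$ with $j\geq1$, the generator is $\exists s.B$ with $z_{j-1}\notin B$. By induction, $B\subseteq E_{j-1,x}\in F$ for some $x$. Hence $C\subseteq\exists s.E_{j-1,x}=E_{j,x}\in F$.

Thus $F=\mathcal C(\vec S)$. Since $F=\Phi(F)$, Properties 9 and 10 give $\vec S=\vec S'$. So all $S(j)$ are equal to one set $S$, and $S=T(S)$. ∎

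### 5.3 Suppressing the attributes

List the initial attributes as $(m_k)_{k\in A}$, where $A$ is a copy of an initial segment of $\mathbb N$. We need every non-empty final segment of the list to cover $G$. In the finite case, append $G$ to the list. In the infinite case this holds already, since each object has infinitely many attributes (A1).

Let $G'$ be the disjoint union of $G$ and $A$. Its only initial attribute is $\varnothing$. Its relations are $r$, $s$ and
$$\mathsf{has}=\{(g,k)\mid g\in m_k\},\qquad \mathsf{pred}=\{(k+1,k)\mid k+1\in A\},\qquad \mathsf{zero}=\{(0,0)\}.$$

**Property 12.** *This context realises the same program, with closure systems that all contain $\varnothing$.*

*Proof.* Let $\Phi'$ be its operator. Let $\mathcal A$ consist of $\varnothing$, $G'$, the singletons of $A$ and the proper final segments of $A$. If $F$ is a closure system on $G$ containing $\varnothing$, then $F\cup\mathcal A$ is a closure system on $G'$. Its images are as follows.

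- Under $\exists r$ and $\exists s$, they are those of $F$.
- Under $\exists\mathsf{has}$, they are $\varnothing$, $G$ and the $m_k$.
- Under $\exists\mathsf{pred}$ and $\exists\mathsf{zero}$, they are the members of $\mathcal A\setminus\{G'\}$.

Since $\varnothing$ is not total, it belongs to $\Phi(F)$. Therefore
$$\Phi'(F\cup\mathcal A)=\Phi(F)\cup\mathcal A .$$
It follows that $S\mapsto\mathcal C(S)\cup\mathcal A$ satisfies (R1) and (R2), with the same sets $E_x$.

Now let $F'$ be a solution. Each generator of $\Phi'(F')$ is included in $G$ or in $A$, so the same holds for each member of $F'$ other than $G'$. Repeated application of $\exists\mathsf{pred}$ to $G'$ and to $\exists\mathsf{zero}.G'=\{0\}$ shows that $\mathcal A\subseteq F'$.

We prove by induction on $\min C$ that every non-empty $C\subseteq A$ in $F'$ belongs to $\mathcal A$. A generator including $C$ is either $\{0\}$ or $\exists\mathsf{pred}.B$, where $B\in F'$ contains $\min C-1$. Such a $B$ is $G'$ or a subset of $A$ with a smaller minimum. So $B$ belongs to $\mathcal A$, and hence so do the generator and $C$.

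Let $F$ be the family of subsets of $G$ in $F'$. It contains $\varnothing$ and $G=\exists\mathsf{has}.G'$, and $F'=F\cup\mathcal A$. By the displayed equation, $\Phi(F)=F$. This gives (R3). ∎

### 5.4 Reduction to two relations

Consider a context on a set $G$ with the single attribute $\varnothing$, relations $r_1,\dots,r_k$ and operator $\Phi$. Let $G''=G\times\{0,\dots,k\}$, with no attribute and with the relations
$$
\begin{aligned}
\mathsf{scale}&=\{((g,0),(g,1))\mid g\in G\}\cup\{((g,i),(h,1))\mid 1\le i\le k,\ (g,h)\in r_i\},\\
\mathsf{shift}&=\{((g,i),(g,i+1))\mid g\in G,\ 1\le i<k\}.
\end{aligned}
$$

**Property 13.** *If the first context realises a program with closure systems that all contain $\varnothing$, then the second context realises it too.*

*Proof.* Let $\Phi''$ be the new operator. Write subsets of $G''$ as tuples $Y=(Y_0,\dots,Y_k)$. For $C\subseteq G$, put $\widehat C=(C,\exists r_1.C,\dots,\exists r_k.C)$. Then
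$$\exists\mathsf{scale}.Y=\widehat{Y_1},\qquad \delta Y:=\exists\mathsf{shift}.Y=(\varnothing,Y_2,\dots,Y_k,\varnothing).$$
The map $\delta$ preserves intersections of non-empty families, and $\delta^k$ is constantly empty. For a closure system $F$ on $G$, let
$$F^\times=\big\langle\{\delta^iY\mid i\geq0,\ Y=G''\text{ or }Y=\widehat C\text{ with }C\in F\}\big\rangle .$$

Taking a component commutes with intersections. So the components of index $0$ in $F^\times$ form $F\cup\{\varnothing\}$, and those of index $1$ form $\Phi(F)$. The first fact gives (R1) for $S\mapsto\mathcal C(S)^\times$ and the sets $\widehat{E_x}$.

By the second fact, $\Phi''(F^\times)$ is generated by the $\widehat C$ with $C\in\Phi(F)$, together with the generators $\delta^iY$ of $F^\times$ that have $i\geq1$. Hence, for closure systems $F_-\subseteq F\cap\Phi(F)$ and $F_+\supseteq F\cup\Phi(F)$,
$$F_-^\times\subseteq\Phi''(F^\times)\subseteq F_+^\times .$$
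This gives (R2).

Finally, let $F''$ be a solution, and let $F$ be the closure system formed by its components of index $1$. All generators of $F^\times$ belong to $F''$. Conversely, $\delta^i(F'')\subseteq F^\times$ by downward induction on $i$. This is clear for $i=k$. For $i<k$, each member of $F''$ is an intersection of $G''$, of sets $\widehat C$ with $C\in F$, and of members of $\delta(F'')$. The map $\delta^i$ preserves this intersection and sends each of its terms into $F^\times$.

So $F''=F^\times$. Comparing components of index $1$ gives $F=\Phi(F)$, and (R3) follows. ∎

**Proposition 14 (Realisation).** *Every program is realised by a countable RCA$^0$ context with two relations and existential scaling.*

1. *For a finite program, the context is finite. The context and the map $x\mapsto E_x$ are computable in polynomial time.*
2. *For an effective program, the context is automatic, and its automata are computable from a $\Sigma^1_1$ definition of the rules.*

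*Proof.* Combine Properties 7, 11, 12 and 13. In the finite case, each step is polynomial.

In the effective case, the objects, the relations and the attributes (A1)–(A4) are first-order definable over the automatic presentation of Property 7. The attributes are indexed by an infinite regular set of tagged tuples. Take this set for $A$, ordered length-lexicographically. The relations of Sections 5.3 and 5.4 are then first-order definable too. ∎

## 6 Lower bounds

In this section, all contexts constructed are RCA$^0$ contexts with two relations and existential scaling. Atoms are written as trees or tuples, coded by non-zero binary sequences in a standard way. Sequences that code nothing head no rule.

### 6.1 Both algorithms may need $\omega_1$ rounds

**Proposition 15.** *There is an automatic RCA$^0$ context, with two relations and existential scaling, that has a unique solution and on which expansion and contraction both take exactly $\omega_1$ rounds.*

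*Proof.* For a tree $t$, let $t/n=\{u\mid nu\in t\}$. Well-founded trees have ranks $|\varnothing|=0$ and $|t|=\sup_n(|t/n|+1)$ for $t\neq\varnothing$. Every countable ordinal is a rank.

Take two atoms $t^+$ and $t^-$ for each tree, and the rules
$$
\begin{aligned}
&t^+\leftarrow\mathsf{true} &&\text{if $t$ is empty or has an infinite branch},\\
&t^-\leftarrow\mathsf{true} &&\text{if $t$ has an infinite branch},\\
&t^+\leftarrow((t/n)^+)_{n\in\mathbb N} &&\text{if }t\neq\varnothing,\\
&t^-\leftarrow(t/n)^- &&\text{if }t\neq\varnothing\text{ and }n\in\mathbb N .
\end{aligned}
$$
The program is effective. By induction on rank, a supported model contains $t^+$ and omits $t^-$ for every well-founded $t$. It contains both atoms for every other tree. So the supported model is unique.

By induction on $\alpha$, if $t$ is well-founded and $|t|\geq\alpha$, then $t^+\notin S_\alpha$ and $t^-\in S^\alpha$. Indeed, $|t|\geq\alpha+1$ implies that $|t/n|\geq\alpha$ for some $n$, and limit stages are immediate. So neither iteration of $T$ stops at a countable stage. Proposition 14, Property 8 and Proposition 5 conclude the proof. ∎

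By Property 3, infinite out-degrees cannot be avoided here.

### 6.2 Uniqueness is not decided by set theory

**Proposition 16.** *Uniqueness of the solution is $\Pi^1_3$-complete for automatic RCA$^0$ contexts with two relations and existential scaling.*

*Proof.* Membership follows from Proposition 6. By (D3), any $\Pi^1_3$ set of integers can be written as
$$X=\{e\mid\forall x\ \exists y\ \ U(e,x,y)\text{ is well-founded}\}.$$
Given $e$, take atoms $[x,y,u]$ for reals $x,y$ and words $u\in\mathbb N^*$. With $\varepsilon$ the empty word, the rules are
$$
\begin{aligned}
&[x,y,u]\leftarrow\mathsf{true} &&\text{if }u\notin U(e,x,y),\\
&[x,y,u]\leftarrow([x,y,un])_{n\in\mathbb N},\\
&[x,y,u]\leftarrow[x,y',\varepsilon] &&\text{for every real }y'.
\end{aligned}
$$
This program is effective, uniformly in $e$. By the third rule, the greatest supported model contains all the atoms $[x,y,u]$.

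Call $x$ *witnessed* if $U(e,x,y')$ is well-founded for some $y'$. Let $S$ consist of $\mathsf{true}$ and the atoms $[x,y,u]$ such that $x$ is witnessed or $u$ lies on no infinite branch of $U(e,x,y)$.

The set $S$ is closed under the three rules. For the third, observe that $[x,y',\varepsilon]\in S$ implies that $x$ is witnessed. Conversely, the first two rules derive, by well-founded induction, every $[x,y,u]$ with $u$ on no infinite branch. The third rule then derives all atoms with $x$ witnessed. So $S$ is the least supported model.

Therefore the supported model is unique if and only if every $x$ is witnessed, that is, $e\in X$. Proposition 14 and Property 8 turn this into a many-one reduction. ∎

**Proposition 17 (Independence).** *There is an automatic RCA$^0$ context, with two relations and existential scaling, for which ZFC proves that the solution is unique if and only if every real is constructible. If ZFC is consistent, it neither proves nor refutes that expansion and contraction return the same result on this context.*

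*Proof.* By (D4) and (D3), choose $U$ and $e$ so that the witnessed reals are exactly the constructible ones. The construction of Proposition 16 produces specific automata, and the proof of the equivalence is carried out in ZFC. Every real is constructible in Gödel's universe $\mathbf L$. This fails in an extension of $\mathbf L$ by a Cohen real [Jech 2003]. ∎

The automata define the same objects and the same relations in both universes. The disagreement is therefore not an effect of arithmetical incompleteness. It comes only from which sets of objects are available as extents.

The number of solutions is also sensitive to set theory.

**Example 3 (Exactly $\aleph_1$ solutions).** Take the linear orders on $\mathbb N$ as atoms. Use the rule $x\leftarrow\mathsf{true}$ when $x$ is not a well-order, and the rule $x\leftarrow y$ when $y$ embeds into $x$. This program is effective.

A supported model contains all orders that are not well-orders. Its well-orders are those whose types lie in an arbitrary final segment of $[\omega,\omega_1)$. So some automatic context has exactly $\aleph_1$ solutions. Consequently, the statement that every countable relational context has either countably many or at least $2^{\aleph_0}$ solutions is equivalent to the continuum hypothesis.

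### 6.3 Consequences for finite contexts

**Proposition 18.** *For finite RCA$^0$ contexts with two relations and existential scaling:*

1. *deciding whether the solution is unique is EXPTIME-complete;*
2. *deciding whether there are at least three solutions is NEXPTIME-complete;*
3. *deciding, for given sets $C$ and $C'$, whether some solution contains $C$ and not $C'$ is NEXPTIME-complete.*

*Proof.* The operator $\Phi$ is computable in exponential time, and both iterations stop within $2^{|G|}$ rounds. Solutions can be guessed and checked in exponential time. This gives the upper bounds. For hardness, Proposition 14 and Property 8 allow us to work with finite programs.

(1) Take a deterministic one-tape machine running in exponential time, and an input for it. An atom $[\tau,i,\gamma]$ states that cell $i$ has content $\gamma$ at time $\tau$, where a content includes the state if the head is on that cell. The numbers $\tau$ and $i$ are written in binary.

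The atoms describing the initial configuration and the two boundary cells follow from $\mathsf{true}$. The atom for an inner cell at time $\tau+1$ follows from the atoms for three adjacent cells at time $\tau$, according to the transition function. By induction on $\tau$, every supported model contains exactly the correct atoms $[\tau,i,\gamma]$.

Add an atom $\mathsf{acc}$, with the rule $\mathsf{acc}\leftarrow\mathsf{acc}$ and the rules $\mathsf{acc}\leftarrow[\tau,i,\gamma]$ for accepting $\gamma$. There is one supported model if the machine accepts, and there are two otherwise.

(2) Satisfiability of a 3-CNF formula described by a circuit is NEXPTIME-complete [Papadimitriou and Yannakakis 1986]. Let its variables be $1,\dots,N$. Take atoms $[v,b]$, $d_v$ and $\mathsf{err}$, for $1\le v\le N$ and $b\in\{0,1\}$, and write $d_0=\mathsf{true}$. The rules are
$$
[v,b]\leftarrow[v,b],\,d_N;\qquad d_v\leftarrow d_{v-1},\,[v,b];\qquad [v,b]\leftarrow\mathsf{err};\qquad \mathsf{err}\leftarrow[v,0],\,[v,1].
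$$
In addition, $\mathsf{err}$ follows from any three atoms $[v,b]$ that together falsify a clause.

A supported model that contains $\mathsf{err}$ contains all these atoms. One that contains neither $\mathsf{err}$ nor $d_N$ is $\{\mathsf{true}\}$. One that contains $d_N$ but not $\mathsf{err}$ contains every $d_v$ and exactly one value for each variable, and these values satisfy the formula.

Conversely, the two extreme sets are supported models, and each satisfying assignment gives one more. So there is a third supported model if and only if the formula is satisfiable.

(3) Use the same program, with $C=E_{d_N}$ and $C'=E_{\mathsf{err}}$. ∎

## 7 Conclusion

The fixed-point semantics of RCA extends to countable data, and its two algorithms always terminate within $\omega_1$ rounds. With two automatic relations and existential scaling, no smaller bound holds, and whether the algorithms agree may be independent of ZFC. With existential scaling in one context, finitely many attributes and finite out-degrees bring both bounds down to at most $\omega+1$.

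On finite data, comparing the two algorithms is an exponential-time test for uniqueness, and no polynomial-time test exists. Deciding whether there is any further solution cannot be done in exponential time unless EXPTIME = NEXPTIME. These bounds are in terms of the size of the input. The lattices that we construct are exponentially large, so they do not settle the cost as a function of the size of the output.

Our lower bounds use existential scaling and relations that are followed in one direction only. We do not know whether they persist when every relation is supplied together with its inverse.
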